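\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand\ang[1]{\langle #1\rangle}
\newcommand\norm[1]{\lVert #1\rVert}

\title{A pattern selection result for the spatial AK model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when and where capital runs out in the spatial AK model on the circle, if the planner respects the pointwise non-negativity constraint. At a strictly positive balanced growth path we compute the derivative of the optimal feedback. It has finite rank, and beyond a sharp spectral threshold it differs from the usual auxiliary feedback, although the constraint never binds on that path. Suppose further that the coefficients are constant and that the diffusivity is below an explicit bound and outside an explicit discrete set. Then the parameters determine an integer $n$ with the following property. If a uniform endowment is perturbed by $\eps h$, where $h$ has a non-zero $n$-th harmonic, optimal capital first vanishes at time $\nu^{-1}\log(1/\eps)+O(1)$, with $\nu$ explicit. Around that time it converges, as $\eps\to0$, to a path of spatial period $1/n$ which depends on $h$ only through translations. For weak diffusion the period is of the order of the square root of the diffusivity.
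\end{abstract}

\noindent\textbf{AMS}: 49K20, 93C20, 35B36, 91B62

\section{Introduction}
In a spatial growth model capital has to be non-negative at every location. This constraint is hard to handle, and the explicit solutions in the literature are obtained by replacing it with a single aggregate inequality. Once the resulting path leaves the positive cone, these solutions no longer describe what the planner does.

We study this situation for the model of \cite{BCF,BFFG}. Capital on the circle $S^1=\RR/\mathbb Z$ evolves by
\begin{equation}\label{eq:state}
\partial_tK=\sigma\partial_\theta^2K+A(\theta)K-\eta(\theta)C,\qquad K(0,\cdot)=K_0,
\end{equation}
and the planner chooses $C\ge0$, subject to $K\ge0$, to maximize
\begin{equation}\label{eq:J}
J=\int_0^\infty e^{-\rho t}\int_{S^1}\frac{C(t,\theta)^{1-\gamma}}{1-\gamma}\,\eta(\theta)^q\,d\theta\,dt.
\end{equation}
Let $\lambda_0>\lambda_1\ge\dots$ be the eigenvalues of $L=\sigma\partial_\theta^2+A$, and let $b_0>0$ be the first eigenfunction. The \emph{auxiliary problem} only asks that $\int K(t)b_0\ge0$. Its optimal consumption depends on capital through this one aggregate, which grows at the rate $g=(\lambda_0-\rho)/\gamma$.

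Calvia, Federico and Gozzi \cite{CFG} proved that the auxiliary solution is admissible near a stable, strictly positive steady state. A version of the model on finite networks is studied in \cite{network}. Ricci \cite{Ricci} showed that, for all parameters, some non-negative endowments lead to negative auxiliary capital. He inferred that optimal consumption should depend on more than the aggregate, and observed negative values numerically for small $\sigma$. For the constrained problem, Boucekkine, Camacho and Ruan \cite{BCR} derive necessary conditions, together with uniqueness and non-existence statements for optimal solutions with positive capital.

The result of \cite{Ricci} leads to the following question: \emph{does the true optimum run out of capital at the time and place where the auxiliary path turns negative?} It is tempting to expect so for small perturbations of balanced growth, since the constraint is then slack for a very long time. We show that this is false when diffusion is weak, and we determine what happens instead.

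Take $A$ and $\eta$ constant, and put $\kappa=A-g$ and $\beta=4\pi^2\sigma$. Under the auxiliary policy, the $j$-th harmonic of $e^{-gt}K$ grows at the rate $\kappa-\beta j^2$, for $j\ge1$. If $\kappa>\beta$, a generic small perturbation of uniform capital therefore develops a single trough. Under the true optimal policy we find that the linearized rate is
\[
\min\{\beta j^2,\ \kappa-\beta j^2\},
\]
which is largest at an integer $n$ close to $\sqrt{\kappa/(2\beta)}$. Outside a discrete set of values of $\kappa/\beta$, and if the perturbation has a non-zero $n$-th harmonic, that harmonic determines the path up to and past the time of depletion. In the limit of small perturbations, capital vanishes simultaneously at $n$ equally spaced locations (Corollary \ref{cor:hom}).

The general results allow heterogeneous $A$ and $\eta$, provided that the steady state is strictly positive. Theorem \ref{thm:feedback} shows that, to first order at the steady state, optimal consumption depends on one aggregate for each eigenvalue $\lambda_i>(\lambda_0+g)/2$. Theorem \ref{thm:pattern} gives the time of depletion and the limiting path, when $\lambda_1>g$ and a non-degeneracy condition holds. To our knowledge, neither the threshold $(\lambda_0+g)/2$ nor the selection of a wavelength has been observed in this model.

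The closest phenomenon is the optimal diffusion-induced instability of Brock and Xepapadeas \cite{BX}, explored numerically in \cite{GU}. It concerns the canonical system, whose steady state may lose the saddle point property. That happens here too, and the issue is then to decide which of the diverging solutions is optimal. We combine three known ideas: duality for no-borrowing constraints \cite{HP}, the reflection of unstable eigenvalues in minimum-energy control \cite{KS}, and the bootstrap argument for the Turing instability \cite{GH}. A uniqueness theorem for optimal paths defined on the whole time axis then carries the analysis into the region where the constraint binds.

Section \ref{sec:problem} sets up the problem and its dual. The main results are proved in Section \ref{sec:main} and evaluated on an example in Section \ref{sec:num}. Section \ref{sec:concl} lists some open points.

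\section{The Optimal Control Problem}\label{sec:problem}

\subsection{Preliminaries}
Let $E=C(S^1;\RR)$ with the sup-norm $\norm\cdot$, and let $E^+$ and $E^{++}$ be its cones of non-negative and of strictly positive functions. We write $\ang{\cdot,\cdot}$ for the product of $L^2(S^1)$ and $\norm\cdot_p$ for the $L^p$ norm. Throughout,
\[
A,\eta\in E^{++},\quad \sigma,\rho>0,\quad q\ge0,\quad \gamma\in(0,\infty)\setminus\{1\},\quad \rho>\lambda_0(1-\gamma).
\]
The letter $M$ denotes a positive constant that may change from line to line. Let $(b_i)_{i\ge0}$ be a real orthonormal basis with $Lb_i=\lambda_ib_i$ and $b_0>0$. Put
\[
\kappa=\lambda_0-g=\rho-(1-\gamma)g>0,\qquad H=\lambda_0-L,\qquad \mu_i=\lambda_0-\lambda_i,\qquad S_t=e^{-tH}.
\]
We use the following standard facts. The semigroup $S_t$ is analytic on $E$, and $H$ has compact resolvent. For $t>0$ the kernel $G_t(\theta,\xi)$ of $S_t$ is symmetric, jointly continuous, strictly positive and at most $M(1+t^{-1/2})$. As $t\to\infty$ it converges uniformly to $G_\infty=b_0(\theta)b_0(\xi)$, which defines $S_\infty$. Moreover
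\begin{gather}
\norm{S_tf}\le M(1+t^{-1/4})\norm f_2,\qquad \norm{S_tf}_{C^1}\le M(1+t^{-1/2})\norm f,\label{eq:smooth}\\
\norm{S_tf}\le M_ie^{-\mu_it}\norm f\quad\text{if } f\perp b_0,\dots,b_{i-1}.\label{eq:decay}
\end{gather}

\subsection{The planner control problem}
We work with the detrended variables $k=e^{-gt}K$ and $c=e^{-gt}\eta C$. Set
\[
\omega=\eta^{q+\gamma-1},\qquad U(c)=\omega\frac{c^{1-\gamma}}{1-\gamma},\qquad d\Lambda=e^{-\kappa t}\,dt\,d\theta .
\]
Then \eqref{eq:state} becomes $k'=(\kappa-H)k-c$, understood in the mild sense, and \eqref{eq:J} becomes $J(c)=\int U(c)\,d\Lambda$. Given $k_0\in E^{++}$, the problem is
\begin{equation}\tag{P}\label{P}
\text{maximize } J(c)\text{ over } c\in L^1_{loc}([0,\infty);E^+)\text{ such that } k(t)\in E^+\text{ for all }t\ge0 .
\end{equation}
We denote its value by $V(k_0)$.

\subsection{The auxiliary control problem}
Put $\bar c=(\omega/b_0)^{1/\gamma}$. If the constraint is relaxed to $\ang{k(t),b_0}\ge0$, the value $V^{aux}(k_0)$ depends only on $\ang{k_0,b_0}$, and the optimal feedback is
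\begin{equation}\label{eq:aux}
c(t)=\kappa\,\frac{\ang{k(t),b_0}}{\ang{\bar c,b_0}}\,\bar c ;
\end{equation}
see \cite[Theorem 5.7]{CFG} and \cite[Section 2.3]{Ricci}. These facts serve only for comparison. We shall work near a steady state of this feedback.

\medskip\noindent
Hypothesis \textbf{(H)}: there is $\bar k\in C^2(S^1)\cap E^{++}$ with $(\kappa-H)\bar k=\bar c$.

\medskip\noindent
It always holds for constant $A$ and $\eta$. If $g$ is not an eigenvalue of $L$, it persists under small perturbations of $A$ and $\eta$.

\subsection{The dual problem}
Let $X=[0,\infty]\times S^1$, a compact space with points $x=(s,\xi)$. To a finite positive measure $m$ on $X$ we associate a price and a dual cost,
\[
p_m(t,\theta)=\int_{\{s>t\}}G_{s-t}(\theta,\xi)\,dm,\qquad
\Phi_{k_0}(m)=\int_X S_sk_0(\xi)\,dm+\int U^*(p_m)\,d\Lambda,
\]
where $U^*(p)=\sup_{c>0}(U(c)-pc)=\frac{\gamma}{1-\gamma}\omega^{1/\gamma}p^{1-1/\gamma}$. For example, the price of $\bar m=\delta_\infty\otimes b_0\,d\xi$ is $b_0$. For a control $c$, define on $X$
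\[
z(s,\xi)=S_sk_0(\xi)-\int_0^se^{-\kappa t}\,(S_{s-t}c(t))(\xi)\,dt .
\]
Then $z(s,\cdot)=e^{-\kappa s}k(s)$ for $s<\infty$, and $z(\infty,\cdot)=b_0\lim_{s\to\infty}e^{-\kappa s}\ang{k(s),b_0}$. So $c$ is admissible if and only if $z\ge0$. In that case Tonelli's theorem gives
\begin{equation}\label{eq:budget}
\int_X S_sk_0(\xi)\,dm-\int c\,p_m\,d\Lambda=\int_X z\,dm\ge0 .
\end{equation}
Hence $J(c)\le\Phi_{k_0}(m)$, with equality if
\begin{equation}\label{eq:KKT}
c=(\omega/p_m)^{1/\gamma}\quad\text{and}\quad\int_X z\,dm=0 .
\end{equation}
We call a minimizer of $\Phi_{k_0}$ a \emph{multiplier} for $k_0$.

\begin{lem}\label{lem:dual}
Every $k_0\in E^{++}$ has a multiplier and a unique optimal control $c$, which is locally bounded. Every multiplier $m$ satisfies \eqref{eq:KKT}, and $m(\{s>T\})>0$ for all $T<\infty$.
\end{lem}
\begin{proof}
The map $x\mapsto p_{\delta_x}$ is continuous from $X$ to $L^1(\Lambda)$. This follows from Scheff\'e's lemma, because $\int p_{\delta_x}b_0\,d\Lambda=b_0(\xi)(1-e^{-\kappa s})/\kappa$. Approximating this map uniformly by means of partitions of unity on $X$, we see that weak* convergence $m_j\to m$ implies $p_{m_j}\to p_m$ in $L^1(\Lambda)$. Thus $\Phi_{k_0}$ is sequentially lower semicontinuous, by Fatou's lemma if $\gamma<1$ and by H\"older's inequality if $\gamma>1$. It is finite at $\bar m$, and
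\begin{equation}\label{eq:coercive}
\Phi_{k_0}(m)\ge \min b_0\cdot\min(k_0/b_0)\cdot m(X)-M\,m(X)^{(1-1/\gamma)_+}.
\end{equation}
So a minimizer exists.

Let $m$ be any minimizer, $p=p_m$ and $c=(\omega/p)^{1/\gamma}\in(0,\infty]$. As $\eps\downarrow0$, the non-negative quotient $(U^*(p)-U^*(p+\eps p_{\delta_x}))/\eps$ increases to $c\,p_{\delta_x}$. Comparing $m$ with $m+\eps\delta_x$ gives $z(x)\ge0$ for every $x\in X$. The case $s=\infty$ yields $c\in L^1(\Lambda)$, so $p>0$ almost everywhere and $m(\{s>T\})>0$ for all $T$. Therefore
\begin{equation}\label{eq:plow}
p\ge m(\{s>T+1\})\,\inf_{t\ge1}\min G_t>0\quad\text{on }[0,T]\times S^1,
\end{equation}
and $c$ is locally bounded. The kernel bound shows that $\int_{\{s>t\}}\max G_{s-t}\,dm$ is locally integrable in $t$. So $p(t)$ and $c(t)$ belong to $E$ for almost every $t$, and $c$ is admissible.

Finally, the derivative of $\Phi_{k_0}(rm)$ at $r=1$ vanishes, which by \eqref{eq:budget} means $\int z\,dm=0$. Thus \eqref{eq:KKT} holds and $c$ is optimal, with $J(c)$ finite. Uniqueness follows from strict concavity.
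\end{proof}

Let $k$ be the optimal path from $k_0$, let $m$ be a multiplier and $p=p_m$. Define the \emph{depletion time} $\tau=\inf\{t:\min k(t)=0\}\in(0,\infty]$. We record four consequences of the lemma.

\smallskip\noindent
(a) The measure $m$ is carried by $\{k=0\}\cup\{s=\infty\}$. Hence $p$ is continuous on $[0,\tau)\times S^1$, where it does not depend on the choice of $m$. Also $p(t)=S_{t'-t}\,p(t')$ for $t\le t'<\tau$. We write $p[k_0]=p(0)$ and $c[k_0]=(\omega/p[k_0])^{1/\gamma}$.

\smallskip\noindent
(b) Conditions \eqref{eq:KKT} are preserved by a shift of time. So for $t<\tau$ the path $k(t+\cdot)$ is optimal from $k(t)$, with $p(t)=p[k(t)]$ and $c(t)=c[k(t)]$. Thus $c[\cdot]$ is the \emph{optimal feedback}.

\smallskip\noindent
(c) The first term of $\Phi_{\tilde k_0}(m)$ equals $\ang{\tilde k_0,p[k_0]}$. Therefore, for $\tilde k_0\in E^{++}$,
\begin{equation}\label{eq:super}
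V(\tilde k_0)\le V(k_0)+\ang{\tilde k_0-k_0,\,p[k_0]}.
\end{equation}
Let $\tilde c,\tilde p$ be the optimal control and price from $\tilde k_0$. Applying \eqref{eq:budget} to the four pairs of a control and a multiplier, two of which give equality, we obtain
\begin{equation}\label{eq:mono}
\int(c-\tilde c)(\tilde p-p)\,d\Lambda\le\ang{k_0-\tilde k_0,\ p[\tilde k_0]-p[k_0]}.
\end{equation}
The integrand is positive wherever $p\ne\tilde p$.

\smallskip\noindent
(d) Suppose that $m(\{T<s<\infty\})=0$. Then on $[T,\infty)$ the price is a constant multiple of $b_0$, and $c$ is constant in time. Since $m$ charges $\{s=\infty\}$, we have $z(\infty,\cdot)=0$, which gives $\ang{k(t),b_0}=\ang{c(t),b_0}/\kappa$ for $t\ge T$. In particular $\norm{k(t)}_1$ is bounded.

\begin{lem}\label{lem:cont}
Let $k_0^j\to k_0$ in $E$, all in $E^{++}$, and let $m_j$ be multipliers for $k_0^j$. Then $(m_j)$ is bounded, and its weak* cluster points are multipliers for $k_0$. On every set $[0,T]\times S^1$ the prices $p_{m_j}$ have a common positive lower bound, and the optimal paths converge uniformly.
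\end{lem}
\begin{proof}
We have $|\Phi_{k_0^j}(m)-\Phi_{k_0}(m)|\le M\norm{k_0^j-k_0}\,m(X)$. With \eqref{eq:coercive} and lower semicontinuity, this proves the first claim. It is enough to prove the others along a subsequence with $m_j\to m$. Then $\liminf m_j(\{s>T+1\})\ge m(\{s>T+1\})>0$, and \eqref{eq:plow} gives the lower bound. The controls are thus uniformly bounded and converge in measure, hence in $L^2([0,T]\times S^1)$. The first estimate in \eqref{eq:smooth} and the Cauchy--Schwarz inequality in time give uniform convergence of the paths.
\end{proof}

\section{Pattern selection in the positive cone}\label{sec:main}
In this section we assume (H). Since $\ang{\bar c,b_0}=\kappa\ang{\bar k,b_0}$, the pair $(\bar c,\bar m)$ satisfies \eqref{eq:KKT} for $k_0=\bar k$. So the constant path $\bar k$ is optimal, and $p[\bar k]=b_0$. Put $w=\bar c/(\gamma b_0)$. Then
\[
U'(\bar c)=b_0,\quad U''(\bar c)=-1/w,\qquad (U^*)'(b_0)=-\bar c,\quad (U^*)''(b_0)=w .
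\]

\subsection{General strategy}
If left alone, a perturbation $\eps b_i$ with $\mu_i<\kappa$ reaches size one at a time $T$ with $\eps e^{(\kappa-\mu_i)T}\approx1$. Dealing with it at that time costs about $e^{-\kappa T}=\eps^{\kappa/(\kappa-\mu_i)}$, while acting on it at once costs about $\eps^2$. This suggests that the planner reacts at once exactly to the modes with $\mu_i<\kappa/2$. The next lemma makes the comparison rigorous.

\begin{lem}\label{lem:test}
Let $\bar k+h\in E^{++}$, $T>0$ and $\ell(h)=V(\bar k)+\ang{h,b_0}-V(\bar k+h)$. The following bounds hold with $M$ independent of $h,T,f,y$.

\emph{(i)} Let $f\in L^\infty(0,T;E)$, and let $u'=(\kappa-H)u-f$, $u(0)=h$. If $|f|\le\bar c/2$ and $|u|\le\bar k/2$ on $[0,T]$, then
\[
\ell(h)\le\int_0^Te^{-\kappa t}\Big(\tfrac12\ang{f/w,f}+M\norm f^3\Big)dt+Me^{-\kappa T}.
\]

\emph{(ii)} Let $y(t)=e^{tH}y(0)$, where $y(0)$ is a finite combination of the $b_i$. If $|y|\le b_0/2$ on $[0,T]$, then
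\[
\ell(h)\ge\ang{h,y(0)}-\int_0^Te^{-\kappa t}\Big(\tfrac12\ang{wy,y}+M\norm y^3\Big)dt-Me^{-\kappa T}.
\]
\end{lem}
\begin{proof}
(i) Consume $\bar c+f$ up to time $T$ and $\bar c/2$ afterwards. Up to $T$, capital is $\bar k+u\ge\bar k/2$. Afterwards $k-\bar k/2$ solves the equation without consumption, so it stays non-negative. The control is thus admissible. Expand $U$ at $\bar c$ and use
\[
\int_0^Te^{-\kappa t}\ang{f,b_0}\,dt=\ang{h,b_0}-e^{-\kappa T}\ang{u(T),b_0}.
\]

(ii) The positive measure $m=\bar m/2+\delta_T\otimes(b_0/2-y(T))\,d\xi$ has price $b_0-y$ before $T$ and $b_0/2$ afterwards. Hence
\[
\ell(h)\ge\Phi_{\bar k+h}(\bar m)-\Phi_{\bar k+h}(m)=\ang{\bar k+h,y(0)}-\int\big(U^*(p_m)-U^*(b_0)\big)\,d\Lambda .
\]
Expand $U^*$ at $b_0$ and use the following consequence of (H):
\[
\int_0^Te^{-\kappa t}\ang{\bar c,y}\,dt=\ang{\bar k,y(0)}-e^{-\kappa T}\ang{\bar k,y(T)}.\qedhere
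\]
\end{proof}

\subsection{The optimal feedback}
Let $N\ge1$ be the number of indices with $\mu_i<\kappa/2$, that is, with $\lambda_i>(\lambda_0+g)/2$. Define
\[
W_{ij}=\frac{\ang{wb_i,b_j}}{\kappa-\mu_i-\mu_j}\quad(0\le i,j<N),\qquad
Ph=\sum_{i,j<N}(W^{-1})_{ij}\ang{h,b_j}\,b_i .
\]
The matrix $W$ is positive definite, being the Gram matrix of the functions $e^{\mu_it}b_i$ in $L^2(w\,d\Lambda)$.

\begin{thm}\label{thm:feedback}
Assume \emph{(H)}. As $h\to0$ in $E$,
\begin{align*}
V(\bar k+h)&=V(\bar k)+\ang{h,b_0}-\tfrac12\ang{Ph,h}+o(\norm h^2),\\
p[\bar k+h]&=b_0-Ph+o(\norm h),\qquad c[\bar k+h]=\bar c+wPh+o(\norm h).
\end{align*}
If $\kappa/2$ is not an eigenvalue of $H$, the last two remainders are $O(\norm h^{1+\delta})$ for some $\delta>0$. The operator $wP$ has rank $N$. It equals the auxiliary feedback \eqref{eq:aux} if and only if $\lambda_1\le(\lambda_0+g)/2$.
\end{thm}
\begin{proof}
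Fix $a\in(\kappa/3,\kappa/2)$ such that $a>\min\{\mu_i,\kappa-\mu_i\}$ whenever $\mu_i\ne\kappa/2$. Define $T$ by $\norm he^{aT}=r_0$, where the constant $r_0>0$ is taken small enough for Lemma \ref{lem:test} to apply below. Then
\begin{equation}\label{eq:errors}
e^{-\kappa T}+\int_0^Te^{-\kappa t}\big(\norm he^{at}\big)^3dt+\int_T^\infty e^{-\kappa t}\big(\norm he^{at}\big)^2dt\le M\norm h^{\kappa/a},\qquad \kappa/a>2 .
\end{equation}

\emph{Step 1: lower bound on $\ell$.} Take $y(t)=e^{tH}Ph$. Then $\norm{y(t)}\le M\norm he^{at}$ and $\int wy^2\,d\Lambda=\ang{Ph,h}$. Lemma \ref{lem:test}(ii) and \eqref{eq:errors} give $\ell(h)\ge\frac12\ang{Ph,h}-M\norm h^{\kappa/a}$.

\emph{Step 2: upper bound on $\ell$.} Let $N_1$ be the number of indices with $\mu_i\le\kappa/2$. Suppose that $\norm{f(t)}\le M\norm he^{at}$ and
\begin{equation}\label{eq:moments}
\int_0^\infty e^{-(\kappa-\mu_i)t}\ang{f(t),b_i}\,dt=\ang{h,b_i}\qquad(i<N_1).
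\end{equation}
Then the function $u$ of Lemma \ref{lem:test}(i) satisfies
\begin{equation}\label{eq:backward}
\ang{u(t),b_i}=\int_t^\infty e^{-(\kappa-\mu_i)(s-t)}\ang{f(s),b_i}\,ds\qquad(i<N_1).
\end{equation}
The remaining part of $u$ is estimated by Duhamel's formula and \eqref{eq:decay}, since $\kappa-\mu_{N_1}<a$. Together these give $\norm{u(t)}\le M\norm he^{at}$. Hence $\ell(h)\le\frac12\int f^2/w\,d\Lambda+M\norm h^{\kappa/a}$.

If $N_1=N$, then $f=wy$ satisfies \eqref{eq:moments}, and we conclude that $\ell(h)=\frac12\ang{Ph,h}+O(\norm h^{\kappa/a})$.

If $N_1>N$, fix $R>0$ and define $P_R$ in the same way as $P$, from the matrix
\[
W^R_{ij}=\ang{wb_i,b_j}\int_0^Re^{-(\kappa-\mu_i-\mu_j)t}\,dt\qquad(i,j<N_1).
\]
Then $f=\mathbf 1_{[0,R]}\,w\,e^{tH}P_Rh$ satisfies \eqref{eq:moments}, so $\ell(h)\le\frac12\ang{P_Rh,h}+M_R\norm h^{\kappa/a}$ for small $h$. The block $i,j\ge N$ of $W^R$ is $R$ times a fixed positive definite matrix. The other entries converge as $R\to\infty$, and the block $i,j<N$ tends to $W$. By block inversion $P_R\to P$. This proves the expansion of $V$.

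\emph{Step 3: a Lipschitz bound.} Let $c,p$ be the optimal control and price from $\bar k+h$, and let $v=p-b_0$. By Lemma \ref{lem:cont}, for small $h$ we have $\tau>3$ and $M^{-1}\le p\le M$ on $[0,2]\times S^1$. By (a), $v(0)=S_tv(t)$ for $t\in[1,2]$. So \eqref{eq:smooth} and \eqref{eq:mono} give
\[
\norm{v(0)}_{C^1}^2\le M\int_1^2\norm{v(t)}_2^2\,dt\le M\int(c-\bar c)(b_0-p)\,d\Lambda\le M\norm h\,\norm{v(0)} .
\]
Hence $\zeta=v(0)+Ph$ satisfies $\norm\zeta_{C^1}\le M\norm h$.

\emph{Step 4: the feedback.} Let $\mathcal E>0$ bound the remainder in the expansion of $V$ on the ball of radius $2\norm h$. We can take $\mathcal E=o(\norm h^2)$, and $\mathcal E=M\norm h^{\kappa/a}$ if $N_1=N$. For $\norm\psi\le1$ and $s=\sqrt{\mathcal E}\le\norm h$, apply \eqref{eq:super} to $\bar k+h$ and $\bar k+h+s\psi$. This gives $s\ang{\zeta,\psi}\ge-Ms^2-2\mathcal E$, and so $\norm\zeta_1\le M\sqrt{\mathcal E}$. Therefore
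\[
\norm\zeta^2\le\int_{S^1}\zeta^2+2\int_{S^1}|\zeta\,\partial_\theta\zeta|\le M\norm\zeta_1\norm\zeta_{C^1}\le M\sqrt{\mathcal E}\,\norm h .
\]
This is the expansion of $p[\cdot]$, with either remainder. That of $c[\cdot]=(\omega/p[\cdot])^{1/\gamma}$ follows.

Finally, \eqref{eq:aux} has rank one. If $N=1$, then $W_{00}=\ang{\bar c,b_0}/(\gamma\kappa)$, and $wP$ is exactly \eqref{eq:aux}.
\end{proof}

The same threshold governs the welfare cost of the constraint.

\begin{prop}\label{prop:gap}
Assume \emph{(H)}. Let $h\in E$ be orthogonal to $b_0$ but not to $\ker(H-\mu_1)$, and put $\Delta_\eps=(V^{aux}-V)(\bar k+\eps h)$. As $\eps\downarrow0$:
\begin{itemize}
\item if $\mu_1\ge\kappa$, then $\Delta_\eps=0$ for small $\eps$;
\item if $\kappa/2<\mu_1<\kappa$, then $\Delta_\eps$ lies between two positive multiples of $\eps^{\kappa/(\kappa-\mu_1)}$;
\item if $\mu_1<\kappa/2$, then $\Delta_\eps/\eps^2\to\frac12\ang{Ph,h}>0$.
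\end{itemize}
\end{prop}
\begin{proof}
We have $V^{aux}(\bar k+\eps h)=V^{aux}(\bar k)=V(\bar k)$, so $\Delta_\eps=\ell(\eps h)$. In the first case, which is essentially that of \cite{CFG}, the control $\bar c$ is admissible by \eqref{eq:decay}. The third case follows from Theorem \ref{thm:feedback}.

In the second case define $T$ by $\eps e^{(\kappa-\mu_1)T}=r_0$. For small $r_0$, Lemma \ref{lem:test}(i) with $f=0$ gives the upper bound. For the lower bound choose $b\in\ker(H-\mu_1)$ with $|b|\le b_0/2$ and $\ang{h,b}>0$, and take $y=e^{-\mu_1(T-t)}b$. Since $2\mu_1>\kappa$, Lemma \ref{lem:test}(ii) gives $\Delta_\eps\ge(r_0\ang{h,b}-M)e^{-\kappa T}$. Now take $r_0$ large.
\end{proof}

\subsection{The path to depletion}
Hypothesis \textbf{(U)}: $\mu_1<\kappa$, exactly one point $\mu_*$ of the spectrum of $H$ is closest to $\kappa/2$, and $\mu_*\ne\kappa/2$.

\medskip\noindent
The first condition means $\lambda_1>g$. The eigenvalue $\mu_*$ is allowed to be double. Under (U),
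\[
\nu:=\max_i\min\{\mu_i,\kappa-\mu_i\}=\kappa/2-|\mu_*-\kappa/2|\ \in\ (0,\kappa/2).
\]
In particular $\mu_i\le\nu$ for $i<N$, and $\mu_i\ge\kappa-\nu$ for $i\ge N$.

The linearized optimal dynamics is generated by $B=\kappa-H-wP$. For $f=wy$, identity \eqref{eq:backward} says that $Pu(t)=y(t)$. Hence $u(t)=e^{tB}h$, and $PB=HP$. So $B$ is block triangular. It equals $\kappa-H$ on $\ker P=\{b_0,\dots,b_{N-1}\}^\perp$, and on $E/\ker P$ it is similar to $\operatorname{diag}(\mu_0,\dots,\mu_{N-1})$. Its eigenvalues are therefore the numbers $\min\{\mu_i,\kappa-\mu_i\}$.

By (U), the largest eigenvalue $\nu$ occurs in only one of the two blocks, so it is semisimple. Let $\Pi\ne0$ be its spectral projection. Since $B$ has compact resolvent and generates an analytic semigroup, there is $\nu'<\nu$ such that
\begin{equation}\label{eq:dominant}
\norm{e^{tB}-e^{\nu t}\Pi}_{E\to E}\le Me^{\nu't}\qquad(t\ge0).
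\end{equation}

We call a continuous $k:\RR\to E^+$ an \emph{entire optimal path} if, for all sufficiently negative $t$, we have $k(t)\in E^{++}$ and $k(t+\cdot)$ is the optimal path from $k(t)$.

\begin{thm}\label{thm:pattern}
Assume \emph{(H)} and \emph{(U)}. Let $h\in E$ be such that $\phi=\Pi h\ne0$. Let $k^\eps$ be the optimal path of \eqref{P} from $\bar k+\eps h$, let $\tau_\eps$ be its depletion time, and put $T_\eps=\nu^{-1}\log(1/\eps)$.

\emph{(i)} There is exactly one entire optimal path $k_\phi$ such that
\begin{equation}\label{eq:ancient}
k_\phi(t)=\bar k+e^{\nu t}\phi+o(e^{\nu t})\quad\text{in $E$, as } t\to-\infty .
\end{equation}

\emph{(ii)} As $\eps\downarrow0$, $k^\eps(T_\eps+\cdot)\to k_\phi$ uniformly on compact subsets of $\RR\times S^1$.

\emph{(iii)} The function $k_\phi$ vanishes somewhere, and $\tau_\eps=T_\eps+O(1)$.
\end{thm}
\begin{proof}
\emph{Step 1: the linear regime.} Let $u=k^\eps-\bar k$. By (b) and Theorem \ref{thm:feedback}, there is $r\in(0,\min\bar k/2)$ such that, as long as $\norm u\le r$,
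\[
u(t)=\eps e^{tB}h+\int_0^te^{(t-s)B}\mathcal R(s)\,ds,\qquad\norm{\mathcal R(s)}\le M\norm{u(s)}^{1+\delta}.
\]
Choose $M_1$ with $\norm{e^{tB}h}\le M_1e^{\nu t}$. If $\norm{u(s)}\le2M_1\eps e^{\nu s}\le r$ on $[0,t]$, the norm of the integral is at most $M_2(\eps e^{\nu t})^{1+\delta}$, with $M_2$ independent of $\eps$ and $t$. Fix $t_0<0$ with $2M_1e^{\nu t_0}<r$ and $M_2e^{\delta\nu t_0}<M_1$. By continuity, these bounds hold on all of $[0,T_\eps+t_0]$. In particular $\tau_\eps>T_\eps+t_0$. By \eqref{eq:dominant}, for $-T_\eps\le t\le t_0$,
\begin{equation}\label{eq:linear}
\norm{k^\eps(T_\eps+t)-\bar k-e^{\nu t}\phi}\le Me^{(1+\delta)\nu t}+M\eps^{1-\nu'/\nu}e^{\nu't}.
\end{equation}

\emph{Step 2: compactness.} Capital and consumption are uniformly bounded on $[0,T_\eps+t_0]$. For fixed $t\le t_0$, Duhamel's formula on a unit interval and \eqref{eq:smooth} bound $k^\eps(T_\eps+t)$ in $C^1$ as $\eps\downarrow0$. So every sequence $\eps\downarrow0$ has a subsequence along which $k^\eps(T_\eps+t_0-j)$ converges in $E$ for all integers $j\ge0$. The limits lie in $E^{++}$. By Lemma \ref{lem:cont}, $k^\eps(T_\eps+\cdot)$ converges locally uniformly along this subsequence to an entire optimal path. By \eqref{eq:linear}, that path satisfies \eqref{eq:ancient}. Thus (i) and (ii) follow once we prove uniqueness.

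\emph{Step 3: uniqueness of consumption.} Let $k,\tilde k$ be entire optimal paths satisfying \eqref{eq:ancient}, with controls $c,\tilde c$ and prices $p,\tilde p$. Put $D=k-\tilde k$ and $Q=p-\tilde p$. Fix $t_1$ so negative that, for every $t\le t_1$, both paths are within $r$ of $\bar k$ at time $t$ and are optimal from there. By Theorem \ref{thm:feedback}, both $D(t)$ and $Q(t)$ are $o(e^{\nu t})$ as $t\to-\infty$.

By (a), $\ang{Q(t),b_i}=e^{\mu_i(t-t_1)}\ang{Q(t_1),b_i}$ for $t\le t_1$. For $i<N$ we have $\mu_i\le\nu$, so these coefficients must vanish. For the other indices $\mu_i\ge\kappa-\nu$. Consequently, for $t\le t_1$,
\[
Q(t)\in\ker P,\qquad\norm{c(t)-\tilde c(t)}_2\le M\norm{Q(t)}_2\le Me^{(\kappa-\nu)t}.
\]
Let $D^\flat$ be the orthogonal projection of $D$ on $\ker P$. On that space $e^{t(\kappa-H)}$ has $L^2$ norm at most $e^{\nu t}$. So for $t'<t\le t_1$,
\begin{equation}\label{eq:flat}
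\norm{D^\flat(t)}_2\le e^{\nu(t-t')}\norm{D(t')}_2+\int_{t'}^te^{\nu(t-s)}\norm{c(s)-\tilde c(s)}_2\,ds .
\end{equation}
Letting $t'\to-\infty$ and using $\kappa>2\nu$, we get $\norm{D^\flat(t)}_2\le Me^{(\kappa-\nu)t}$. Now apply \eqref{eq:mono} with initial time $t$:
\[
\int_t^\infty e^{-\kappa s}\ang{c-\tilde c,\tilde p-p}\,ds\le-e^{-\kappa t}\ang{D^\flat(t),Q(t)}\le Me^{(\kappa-2\nu)t}.
\]
The right-hand side tends to $0$ as $t\to-\infty$. Hence $c=\tilde c$ and $p=\tilde p$ almost everywhere on $\RR\times S^1$.

\emph{Step 4: uniqueness of capital.} We now have $D'=(\kappa-H)D$, and \eqref{eq:flat} gives $D^\flat=0$. So for all $t\in\RR$,
\[
D(t)=\sum_{i<N}d_i\,e^{(\kappa-\mu_i)t}\,b_i .
\]
Suppose that $D\ne0$, and let $\mu=\min\{\mu_i:d_i\ne0\}$. As $t\to+\infty$, $e^{-(\kappa-\mu)t}D(t)$ converges in $C^1$ to a non-zero eigenfunction of $H$. By uniqueness for second order ODEs, this eigenfunction has no double zero. Hence $D(t)$ has no double zero for large $t$.

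Let $m$ be a multiplier for $k(t_1)$. The controls and prices of the two paths agree, so \eqref{eq:budget} and \eqref{eq:KKT} show that $m$ is also a multiplier for $\tilde k(t_1)$. If $(s,\xi)\in\operatorname{supp}m$ and $s<\infty$, both $k$ and $\tilde k$ therefore vanish at $(t_1+s,\xi)$. Both are non-negative, and both are $C^1$ in $\theta$ by \eqref{eq:smooth} and the local boundedness of $c$. So $\xi$ is a double zero of $D(t_1+s)$.

It follows that $m(\{T<s<\infty\})=0$ for some $T$. By (d), $\norm{k(t)}_1$ and $\norm{\tilde k(t)}_1$ stay bounded as $t\to+\infty$. But $\norm{D(t)}_1$ grows like $e^{(\kappa-\mu)t}$, a contradiction. Hence $D=0$, and (i) and (ii) are proved.

\emph{Step 5: depletion.} We claim that every multiplier for $k_\phi(t_0)$ charges $\{s<\infty\}$. If one does not, then by (d) and (a) the price is a constant multiple of $b_0$ on the whole time axis. Letting $t\to-\infty$ shows that it equals $b_0$, so $c=\bar c$. Each coefficient $\ang{k_\phi(t)-\bar k,b_i}$ is then a multiple of $e^{(\kappa-\mu_i)t}$. It tends to zero as $t\to-\infty$, and by (d) it is bounded as $t\to+\infty$. So it vanishes, and $k_\phi\equiv\bar k$. This contradicts $\phi\ne0$ and proves the claim. By (a), $k_\phi$ has a zero.

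Finally, suppose that $\tau_\eps-T_\eps\to+\infty$ along a sequence, the value $+\infty$ being allowed. Any cluster point of the multipliers for $k^\eps(T_\eps+t_0)$ then gives no mass to $\{s<\infty\}$. By Lemma \ref{lem:cont} a cluster point exists and is a multiplier for $k_\phi(t_0)$, against the claim. Together with Step 1, this gives $\tau_\eps=T_\eps+O(1)$.
\end{proof}

\subsection{The case of constant coefficients}
Let $A$ and $\eta$ be constant, and recall that $\beta=4\pi^2\sigma$. Then $b_0=1$, $\kappa=(\rho-A(1-\gamma))/\gamma$, and $H$ multiplies the $j$-th harmonic by $\beta j^2$. Multiplying $J$ by a positive constant, we may assume that $\bar c=\kappa$ and $\bar k=1$. The matrix $W$ is diagonal, and
\[
wP=(\kappa-2H)_+,\qquad B=\min\{H,\kappa-H\}.
\]

\begin{cor}\label{cor:hom}
Let $A,\eta$ be constant, and suppose that for some integer $n\ge1$
\[
(n-1)^2+n^2<\kappa/\beta<n^2+(n+1)^2,\qquad\kappa/\beta\ne2n^2 .
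\]
Put $\nu=\min\{\beta n^2,\kappa-\beta n^2\}$. There is a unique entire optimal path with
\[
k_*(t,\theta)=1+e^{\nu t}\cos(2\pi n\theta)+o(e^{\nu t})\quad\text{as }t\to-\infty .
\]
It is even and $1/n$-periodic in $\theta$. It reaches zero at a finite first time, when its zero set contains $n$ equally spaced points.

Let $h\in E$ have $n$-th harmonic $h_n\cos(2\pi n(\theta-\theta_0))$ with $h_n>0$. As $\eps\downarrow0$, the optimal path from $1+\eps h$ has depletion time $\nu^{-1}\log(1/\eps)+O(1)$, and
\[
k^\eps\Big(t+\frac1\nu\log\frac1{\eps h_n},\ \theta_0+\theta\Big)\longrightarrow k_*(t,\theta)\quad\text{locally uniformly on }\RR\times S^1 .
\]
\end{cor}
\begin{proof}
The inequalities say that (U) holds with $\mu_*=\beta n^2$. Here $\Pi$ is the projection on the $n$-th harmonic. Translations in $t$, rotations and reflections map entire optimal paths to entire optimal paths. The uniqueness in Theorem \ref{thm:pattern}(i) therefore gives the symmetries of $k_*$, and also
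\[
k_{\Pi h}(t,\theta)=k_*(t+\nu^{-1}\log h_n,\ \theta-\theta_0).
\]
The rest follows from parts (ii) and (iii) of that theorem.
\end{proof}

\begin{rem}
The auxiliary path from $1+\eps h$ is $1+\eps\bar h+\eps e^{t(\kappa-H)}(h-\bar h)$, where $\bar h$ is the mean of $h$. If $h$ has a non-zero first harmonic, it first vanishes at time $(\kappa-\beta)^{-1}\log(1/\eps)+O(1)$, asymptotically at a single point. Under the assumptions of Corollary \ref{cor:hom}, it thus predicts the wrong time to leading order when $\kappa>2\beta$. When $\kappa>5\beta$ it also predicts the wrong period. As $\sigma\to0$, the true period $1/n$ is asymptotic to $2\pi\sqrt{2\sigma/\kappa}$.
\end{rem}

\section{A numerical example}\label{sec:num}
Table \ref{tab} evaluates the formulas above for $A=10^{-2}$ and $\gamma=1/2$, the values used in \cite{Ricci}. We choose $\rho=0.03$, so that $\kappa=0.05$. No simulation is involved. In the first row the auxiliary policy is optimal for nearly uniform endowments. In the second it is generically inadmissible, but still correct to first order. In the last two rows the planner responds to $5$ and $15$ aggregates, and the limiting path has period $1/2$ and $1/8$.

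\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\hline\hline
$\sigma$ & $\kappa/\beta$ & rank $N$ & harmonic $n$ & true rate $\nu$ & auxiliary rate $\kappa-\beta$\\
\hline
$10^{-2}$ & $0.13$ & $1$ & -- & -- & negative\\
$10^{-3}$ & $1.27$ & $1$ & $1$ & $0.0105$ & $0.0105$\\
$10^{-4}$ & $12.67$ & $5$ & $2$ & $0.0158$ & $0.0461$\\
$10^{-5}$ & $126.65$ & $15$ & $8$ & $0.0247$ & $0.0496$\\
\hline\hline
\end{tabular}
\caption{The selected harmonic and the growth rate of small inequalities.}\label{tab}
\end{table}

\section{Conclusions}\label{sec:concl}
At a strictly positive steady state with $\lambda_1>(\lambda_0+g)/2$, the prospect of reaching zero in the distant future changes optimal consumption at first order. With constant coefficients, the planner slows down long waves and diffusion slows down short ones, so that an intermediate wavelength prevails. This happens with one good, a linear technology and no externalities.

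Several points remain open. Our results concern endowments near the steady state, and Theorem \ref{thm:pattern} leaves out the borderline parameters excluded by (U). We have not shown that $k_*$ has only one zero per period at its depletion time. Finally, the convergence holds on time windows of fixed length around $T_\eps$. Whether, for a fixed $\eps$, the pattern persists or coarsens as $t\to\infty$ is a separate question.

\end{document}
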